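\documentclass[11pt]{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{hivetheorem}{Hive Theorem}

\newcommand{\Prob}{\textsc{RobMCF}$\equiv$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\conv}{\mathbin{\square}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}

\title{Hives and Horn's Inequalities for Robust Minimum Cost Flows\\ Under Consistent Flow Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the robust minimum cost flow problem under consistent flow constraints (\Prob{}), some arcs must carry the same flow in all demand scenarios. With a unique source and a unique sink, the optimal cost is a function of the smallest and the largest demand. We ask which functions occur.

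For series-parallel digraphs, we show that, up to the units of flow and cost, they are exactly the monotone hives of Knutson and Tao. The proof builds every hive from linear functions on triangles by sums and infimal convolutions. We also show that three natural sequences of marginal costs are, up to the unit of cost, exactly the spectra of positive semidefinite matrices $A$, $B$, and $A+B$. Both laws fail on every other acyclic digraph with one origin and one target. Finally, on series-parallel digraphs with $m$ arcs, the optimal cost can have $2^{\Omega(m)}$ linear pieces when a demand interval of constant width is shifted. Without uncertainty, it has at most $m$.
\end{abstract}

\section{Introduction}
This paper studies how the optimal value of the \emph{robust minimum cost flow problem under consistent flow constraints} (\Prob{}) depends on the demand. The problem was introduced by \citet{BKS} to model transport that is partly carried out by subcontractors. The amounts on the subcontracted arcs, called fixed arcs, are set before the demand is known. The flow on all other arcs is adapted afterwards, and the cost of the worst scenario is minimized.

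With a unique source and a unique sink, only the smallest and the largest demand matter. A company that negotiates such a range with a customer needs a price for every possible range, and hence a function of two variables. For the ordinary minimum cost flow (MCF) problem, the corresponding function of one variable is well understood. It starts at zero, it is convex and nondecreasing, and parallel arcs already produce every such piecewise linear function. We look for the analogous description in the robust setting. We concentrate on series-parallel (SP) digraphs, since on acyclic digraphs even feasibility is $\mathcal{NP}$-complete \citep{BKS}.

We obtain four results. First, up to scaling, the optimal cost functions of SP networks are exactly the monotone \emph{hives}, which are known from representation theory (Theorem~\ref{thm:realization} and Corollary~\ref{cor:tables}). The main step is to construct a network from a given hive. Second, consider the marginal costs of certain demand, those of flexibility below a given peak demand, and those of demand that may vanish entirely. Up to a common factor, three sequences arise in this way if and only if they are the eigenvalues of positive semidefinite matrices $A$, $B$, and $A+B$ (Theorem~\ref{thm:horn}). They are therefore governed by Horn's inequalities, and unit capacities suffice to realize them. Third, each of these two laws characterizes SP digraphs among acyclic digraphs (Theorem~\ref{thm:acyclic}). Fourth, the cost function of an SP network can have exponentially many linear pieces, even for ranges of one fixed width (Theorem~\ref{thm:pieces}).

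Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:function} defines the cost function and derives its basic properties. We construct networks for given functions in Section~\ref{sec:realization}, turn to marginal costs in Section~\ref{sec:horn}, and count linear pieces in Section~\ref{sec:pieces}. Section~\ref{sec:conclusion} closes with open questions.

\section{Related Work}\label{sec:related}
We first review results on consistent flows and on value functions of flow problems. We then turn to hives and name the ideas that we take from that literature.

\citet{BKS} prove that the \Prob{} problem is weakly $\mathcal{NP}$-hard on SP digraphs and give a dynamic program. For a unique source and a unique sink, they show that some optimal solution has nested scenario flows. Our Lemma~\ref{lem:nested} is a form of this result. The greedy algorithm that they propose for this case is not always optimal, see Example~\ref{ex:greedy}, and we do not use it. In subsequent work, \citet{BKS2} study the complexity of the uncapacitated problem. Both papers regard the demands as given. We are not aware of any description of the optimal cost as a function of the demands.

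For the MCF problem, the cost as a function of the flow value can have exponentially many linear pieces \citep{Zadeh}. On an SP digraph with $m$ arcs it has at most $m$, because the greedy algorithm of \citet{Bein} saturates an arc before it changes its path. Our exponential example uses repeated folding, an idea known from the polyhedral approximation of the disc by \citet{BenTal}.

\citet{Horn} conjectured a system of linear inequalities that describes the spectra of Hermitian matrices $A$, $B$, and $A+B$. The conjecture was proved through the work of \citet{Klyachko} and \citet{KT99,KT01}, and the latter authors expressed the answer in terms of hives. A recent treatment is given by \citet{MPW}. Hives are two-dimensional instances of discrete convexity, and their closure under sums and convolutions (Lemma~\ref{lem:closure}) is known \citep{DK,Murota}. It is also known that extreme triples of spectra come from block diagonal matrices (Lemma~\ref{lem:extreme}), see \citet{Horn} and \citet{Belkale}. We include short proofs of both facts in the form that we need.

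Two papers are closest to ours. \citet{APS} obtain all hives, without scaling, from maximum weight systems of disjoint paths in planar networks. Their networks are grid-like and have $n$ sources, and the paths end on two different lines. Our networks have two terminals and may only be composed in series and in parallel. By Theorem~\ref{thm:acyclic}, the hive inequalities fail in our model as soon as any other digraph is admitted, planar or not. \citet{BCDLT} solve Schubert intersection problems by alternately decomposing a hive into extreme summands and passing to a dual hive. Their procedure concerns rigid hives, i.e., hives that are determined by their boundary values. We adopt this alternation and show that it works for all hives. To this end, we use a dimension count of the kind familiar from liftings and parallel redrawings of plane frameworks \citep{Whiteley}.

\section{Robust Cost Function under Consistent Flow Constraints}\label{sec:function}
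\subsection{Definition \& Notation}
A \emph{network} $N=(G,u,c)$ consists of an acyclic digraph $G$ with a source $s$ and a sink $t$, and of nonnegative integral arc capacities $u$ and arc costs $c$. Every arc is either \emph{fixed} or \emph{free}. In a \emph{rational network}, $u$ and $c$ may take nonnegative rational values. A \emph{flow} is a nonnegative $s$-$t$-flow $f\le u$, and its cost is $c(f)=\sum_a c(a)f(a)$.

\begin{definition}[Robust Cost Function]
Let $x,y\in\Z_{\ge0}$. A \emph{robust flow} for \emph{base demand} $x$ and \emph{excess demand} $y$ is a pair of integral flows $f^1,f^2$ of values $x$ and $x+y$ that agree on all fixed arcs. We denote by $W_N(x,y)$ the minimum of $\max\{c(f^1),c(f^2)\}$ over these pairs, with $W_N(x,y)=\infty$ if there is none.
\end{definition}

Further scenarios with demands between $x$ and $x+y$ do not change the optimal value \citep[Lemma~2]{BKS}. Thus, $W_N$ records the optimal values of all \Prob{} instances on $N$.

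An \emph{SP digraph} is a single arc, or it arises from two SP digraphs by identifying the target of the first with the origin of the second (\emph{series composition}), or by identifying their origins as well as their targets (\emph{parallel composition}). In an \emph{SP network}, $G$ is an SP digraph with origin $s$ and target $t$.

For $0\le k\le n$, we consider the triangle and the trapezoid
\[
T_n=\{(x,y)\in\R^2_{\ge0}\mid x+y\le n\},\qquad T_{n,k}=\{(x,y)\in T_n\mid y\le k\}.
\]
The lines on which $x$, $y$, or $x+y$ is an integer cut the plane into triangles. We call these triangles, their edges, and their vertices \emph{grid simplices}.

\begin{definition}[Hive]
For an integer $n\ge1$, a function $H:T_n\cap\Z^2\to\R$ is a \emph{hive} if all $x,y\in\Z_{\ge0}$ with $x+y\le n-2$ satisfy the \emph{rhombus inequalities}
\begin{align}
H(x,y)+H(x+1,y+1)&\ge H(x+1,y)+H(x,y+1),\label{eq:r1}\\
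H(x+2,y)+H(x,y+1)&\ge H(x+1,y)+H(x+1,y+1),\label{eq:r2}\\
H(x,y+2)+H(x+1,y)&\ge H(x,y+1)+H(x+1,y+1).\label{eq:r3}
\end{align}
\end{definition}

These inequalities say that the linear interpolation of $H$ on the grid triangles is convex. Our sign convention is opposite to that of \citet{KT99}.

We also need a continuous version. Let $F:\R^2\to\R\cup\{\infty\}$ be a polyhedral convex function, and let $\dom F$ be the set on which it is finite. We call $F$ \emph{rational} if its epigraph is a rational polyhedron. The \emph{faces} of $F$ are the nonempty sets $\argmin(F-\ell)$ with $\ell$ linear. They form a polyhedral subdivision of $\dom F$, and the faces of dimension $0$, $1$, and $2$ are the \emph{vertices}, \emph{edges}, and \emph{cells} of $F$. We write $\delta_Q$ for the function that is $0$ on $Q$ and $\infty$ elsewhere, and we set $\tau^+=\max\{\tau,0\}$ and $\tau^-=\max\{-\tau,0\}$. The \emph{infimal convolution} of two functions is
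\[
(F_1\conv F_2)(z)=\min_{z_1+z_2=z}F_1(z_1)+F_2(z_2).
\]

A \emph{hexagon} is a convex polygon, segment, or point all of whose edges are parallel to sides of $T_1$. Equivalently, it is a nonempty set given by lower and upper bounds on $x$, $y$, and $x+y$. A \emph{lattice hexagon} is one for which these bounds can be chosen integral. Any two of the three forms have determinant $\pm1$, so this holds if and only if the vertices are integral. The lattice hexagons are precisely the nonempty bounded convex unions of grid simplices.

\begin{definition}[Admissible Function]
A polyhedral convex function $F$ with nonempty compact domain is \emph{(lattice) hexagonal} if all its faces are (lattice) hexagons. It is \emph{admissible} if it is rational and hexagonal, its domain is some $T_{n,k}$, $F(0,0)=0$, and $F$ is nondecreasing on its domain in the directions $(1,0)$ and $(-1,1)$.
\end{definition}

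A convex function is lattice hexagonal if and only if its domain is a lattice hexagon and it is affine on each grid simplex in its domain. Hence, the lattice hexagonal functions on $T_n$ are the interpolations of hives. On $T_n$ with $n>0$, the monotonicity requirement means that the gradient $(p,q)$ of every cell satisfies $0\le p\le q$.

\subsection{Structural Results}
In this section, we show that the robust cost function of an SP network is the restriction of an admissible function. For a rational SP network $N$ and real $x,y\ge0$, let
\begin{equation}\label{eq:lp}
F_N(x,y)=\min\left\{c(g+h)\;\middle|\;
\begin{array}{l}
g,h\text{ are flows of values }x,y\text{ with }g+h\le u,\\
h\text{ vanishes on the fixed arcs}
\end{array}\right\},
\end{equation}
and let $F_N=\infty$ outside $\R^2_{\ge0}$. A single arc with capacity $u$ and cost $c$ has the function $c\cdot(x+y)+\delta_{T_u}$ if it is free, and $c\cdot x+\delta_{T_{u,0}}$ if it is fixed. A flow has the same value in both parts of a series composition, and its value is split between the parts of a parallel composition. Therefore,
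\begin{equation}\label{eq:rec}
F_N=\begin{cases}
F_{N_1}+F_{N_2}&\text{if $N$ is the series composition of $N_1$ and $N_2$},\\
F_{N_1}\conv F_{N_2}&\text{if $N$ is the parallel composition of $N_1$ and $N_2$}.
\end{cases}
\end{equation}
Two lemmas connect $F_N$ with $W_N$.

\begin{lemma}\label{lem:nested}
For an SP network $N$, the value $W_N(x,y)$ is the minimum in~\eqref{eq:lp} taken over integral flows $g$ and $h$.
\end{lemma}
\begin{proof}
An integral pair $(g,h)$ yields the robust flow $(g,g+h)$ of cost $c(g+h)$. For the converse, we claim the following. If integral flows $f^1,f^2$ of arbitrary values $d^1,d^2$ agree on the fixed arcs, then there is an integral flow $h\le f^2$ of value $(d^2-d^1)^+$ that vanishes on the fixed arcs.

The claim is clear for a single arc. In a series composition, we concatenate the flows that induction provides for the two parts. In a parallel composition, let $d^1_i,d^2_i$ be the values in part $i$. Induction gives a flow of value $(d^2_1-d^1_1)^++(d^2_2-d^1_2)^+\ge(d^2-d^1)^+$, and we discard surplus paths from its path decomposition. This proves the claim.

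For a robust flow $(f^1,f^2)$, the pair $(f^2-h,h)$ is now feasible in~\eqref{eq:lp}, and it has cost $c(f^2)\le\max\{c(f^1),c(f^2)\}$.
\end{proof}

\begin{lemma}\label{lem:closure}
Let $F_1$ and $F_2$ be lattice hexagonal. Then $F_1\conv F_2$ is lattice hexagonal, and so is $F_1+F_2$ if its domain is nonempty. For every integral $z\in\dom(F_1\conv F_2)$, the minimizers $z_1$ of $F_1(z_1)+F_2(z-z_1)$ form a lattice hexagon. In particular, one of them is integral.
\end{lemma}
\begin{proof}
A nonempty intersection of lattice hexagons is a lattice hexagon, and $F_1+F_2$ is affine on every grid simplex that lies in both domains. This proves the statement on the sum.

For a linear function $\ell$, let $Q_i=\argmin(F_i-\ell)$. Then $\argmin((F_1\conv F_2)-\ell)=Q_1+Q_2$. This set has integral vertices, and each of its edges is parallel to an edge of $Q_1$ or $Q_2$. Hence, it is a lattice hexagon. Given $z$, we choose $\ell$ such that $z\in Q_1+Q_2$. The set of minimizers is then $Q_1\cap(z-Q_2)$.
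\end{proof}

\begin{theorem}\label{thm:necessary}
For every rational SP network $N$, the function $F_N$ is admissible. If capacities and costs are integral, then $F_N$ is lattice hexagonal and agrees with $W_N$ on $\Z^2_{\ge0}$.
\end{theorem}
\begin{proof}
Let $N'$ arise from $N$ by multiplying the capacities by $r>0$ and the costs by $r'>0$. Then
\begin{equation}\label{eq:scale}
F_{N'}(rz)=rr'F_N(z).
\end{equation}
We may therefore assume integral data. By~\eqref{eq:rec} and Lemma~\ref{lem:closure}, $F_N$ is lattice hexagonal. By Lemma~\ref{lem:nested}, $W_N$ satisfies recursion~\eqref{eq:rec} with the convolution restricted to integral points. Lemma~\ref{lem:closure} shows that this restriction has no effect, so $W_N=F_N$ on $\Z^2_{\ge0}$.

The trapezoids $T_{n,k}$ are closed under intersections and Minkowski sums, so $\dom F_N$ is one of them. Clearly, $F_N$ is rational and $F_N(0,0)=0$. Deleting a subflow of $g$ in~\eqref{eq:lp} does not increase the cost, and moving a subflow from $h$ to $g$ leaves it unchanged. This gives the monotonicity in the directions $(1,0)$ and $(-1,1)$.
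\end{proof}

Algorithm~1 of \citet{BKS} first routes the excess demand at minimum cost on the free arcs and then routes the base demand in the remaining capacity. If this rule were optimal, $W_N$ would be much simpler than it turns out to be. The next example contradicts the optimality of the rule, as well as Lemma~11 of that paper.

\begin{example}\label{ex:greedy}
Take four arcs of capacity one: a free arc $a_1=(s,v)$ of cost $0$, a fixed arc $a_2=(v,t)$ of cost $0$, a free arc $a_3=(v,t)$ of cost $1$, and a free arc $a_4=(s,t)$ of cost $2$. Let $x=y=1$. The rule sends the excess along $a_1a_3$ and the base along $a_4$, at a cost of $3$. Sending the base along $a_1a_2$ and the excess along $a_4$ costs only $2$.
\end{example}

The polynomial solvability stated in that paper nevertheless holds. We follow the compositions from the top down and, at each parallel composition, obtain an optimal split $z_1$ from the linear program~\eqref{eq:lp}. By Lemma~\ref{lem:closure}, every vertex of the smallest grid simplex containing $z_1$ is an optimal integral split.

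\section{Realization by Series-Parallel Digraphs}\label{sec:realization}
In this section, we prove the converse of Theorem~\ref{thm:necessary}. We start with linear functions. For $n\ge0$ and $0\le p\le q$, take a fixed arc of cost $0$ in parallel with a free arc of cost $q-p$, and put this pair in series with a free arc of cost $p$. All three arcs have capacity $n$. We call this network the \emph{block} $N[n;p,q]$. By~\eqref{eq:rec},
\begin{equation}\label{eq:block}
F_{N[n;p,q]}=px+qy+\delta_{T_n}.
\end{equation}
We will show that every other admissible function on a triangle is a sum or a convolution of two simpler ones. Conjugation turns convolutions into sums, so one splitting lemma serves both purposes.

Let $\Phi$ be a polyhedral convex function whose domain is $\R^2$ or $T_n$ with $n>0$. An edge is \emph{interior} if it lies in two cells. We denote by $L(\Phi)$ the vector space of all families $(g_C)$ of vectors in $\R^2$, one for each cell $C$, such that $g_C-g_{C'}$ is orthogonal to $C\cap C'$ whenever this intersection is an edge. Each interior edge imposes one linear equation.

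\begin{lemma}\label{lem:split}
If $\Phi$ is rational and $\dim L(\Phi)\ge4$, then $\Phi=\Phi_1+\Phi_2$ for rational polyhedral convex functions $\Phi_1,\Phi_2$ with the same domain as $\Phi$. Moreover, neither of them is affine, both have fewer cells than $\Phi$, and each of their faces is a union of faces of $\Phi$.
\end{lemma}
\begin{proof}
The family $g^\circ$ of the gradients of $\Phi$ lies in $L(\Phi)$. For an interior edge $e=C\cap C'$, the vector $g^\circ_C-g^\circ_{C'}$ is a nonzero normal of $e$. Every $g\in L(\Phi)$ thus determines numbers $\rho_e$ by
\[
g_C-g_{C'}=\rho_e\,(g^\circ_C-g^\circ_{C'}).
\]
If all $\rho_e$ equal the same number $\rho$, then $g-\rho g^\circ$ is constant, because the cells are connected through interior edges. Such families form a space of dimension at most three. As $L(\Phi)$ is defined by rational equations, it contains a rational $g$ with $\rho_{\min}<\rho_{\max}$. We replace $g$ by $(g-\rho_{\min}g^\circ)/(\rho_{\max}-\rho_{\min})$. Now all $\rho_e$ lie in $[0,1]$, and both $0$ and $1$ occur.

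Regard $g$ as a piecewise constant vector field. Its tangential components agree on the two sides of each edge, so its integral along any closed polygonal path in the domain vanishes. Hence, there is a continuous function $\Phi_1$ on $\dom\Phi$ with $\Phi_1(0,0)=0$ and gradient $g_C$ on each cell $C$. Let $\Phi_2=\Phi-\Phi_1$ on $\dom\Phi$. Across an edge $e$, the gradients of $\Phi_1$ and $\Phi_2$ jump by $\rho_e$ and $1-\rho_e$ times the jump for $\Phi$. Both functions are therefore convex along generic lines, and by continuity they are convex. Each has an edge with a nonzero jump, so it is not affine. Each also has an edge with no jump, so it has fewer cells than $\Phi$.

Finally, $\Phi_i$ is affine on each face of $\Phi$. If $\Phi_i-\ell$ attains its minimum in the relative interior of such a face, it does so on the whole face. This proves the last statement.
\end{proof}

Let $F$ be polyhedral convex with a compact two-dimensional domain. Its conjugate $F^*(\pi)=\max_z\,(\langle\pi,z\rangle-F(z))$ is finite on $\R^2$. We use the standard duality between the faces of $F$ and $F^*$. The vertices of $F$ correspond bijectively to the cells of $F^*$. The edges of $F$ correspond bijectively to the edges of $F^*$, and corresponding edges are orthogonal. The vertices of $F^*$ are the gradients of the cells of $F$. The next lemma shows that Lemma~\ref{lem:split} always applies to one of the two functions.

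\begin{lemma}\label{lem:count}
Let $F$ be hexagonal with domain $T_n$ and not affine. Then
\[
\dim L(F)+\dim L(F^*)\ge7.
\]
\end{lemma}
\begin{proof}
Let $F$ have $m_0$ vertices, $m_1$ edges, and $m_2$ cells, so that $m_0-m_1+m_2=1$ by Euler's formula. Let $b$ be the number of vertices on the boundary of $T_n$. This is also the number of edges on the boundary. Counting variables and equations gives
\[
\dim L(F)\ge2m_2-(m_1-b),\qquad \dim L(F^*)\ge2m_0-m_1.
\]
The two bounds add up to $b+2$. It remains to prove $b\ge5$.

Since $F$ is not affine, it has an interior edge. The convex hull of all interior edges thus has at least two extreme points, and each is an endpoint of an interior edge. Such a point does not lie in the interior of $T_n$. Indeed, all cells at a vertex in the interior have angles smaller than $\pi$ there, so the edges at this vertex do not fit into a half-plane bounded by a line through it. Nor is such a point a corner of $T_n$, because no segment parallel to a side of $T_n$ leads from a corner into the interior. Hence, there are at least two boundary vertices besides the three corners.
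\end{proof}

The costs of a network are nonnegative, so the splitting must preserve monotonicity. For this purpose, we show that monotonicity is decided at two corners. For a hexagonal function $F$ on $T_n$ with $n>0$, let $\mu(F)$ be its derivative at $(0,0)$ in direction $(1,0)$, and let $\nu(F)$ be its derivative at $(n,0)$ in direction $(-1,1)$.

\begin{lemma}\label{lem:corners}
The gradient $(p,q)$ of every cell of $F$ satisfies $p\ge\mu(F)$ and $q-p\ge\nu(F)$.
\end{lemma}
\begin{proof}
No interior edge ends in a corner, so each corner lies in exactly one cell. We walk along a segment from a corner to a generic point of the given cell. Whenever we cross an edge, the gradient changes by a positive multiple of the normal that points into the cell we enter. Starting from $(0,0)$, these normals are $(1,0)$, $(0,1)$, and $(1,1)$, so $p$ never decreases. Starting from $(n,0)$, they are $(-1,0)$, $(0,1)$, and $(-1,-1)$, so $q-p$ never decreases.
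\end{proof}

These three lemmas yield our main result.

\begin{theorem}\label{thm:realization}
A function $F$ is admissible if and only if $F=F_N$ for a rational SP network $N$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:necessary}, we only need to construct a network for an admissible $F$. If $\dom F=T_0$, one arc of capacity zero suffices.

Next, let $\dom F=T_n$ with $n>0$. We use induction on the total number of vertices and cells of $F$. If $F$ is affine, it is realized by a block. Otherwise, Lemma~\ref{lem:count} leaves two cases.

\emph{Case 1: $\dim L(F)\ge4$.} Lemma~\ref{lem:split} gives $F=F_1+F_2$. The faces of $F_i$ are unions of faces of $F$. Thus, $F_i$ is hexagonal and has no more vertices than $F$, while it has fewer cells. We add an affine function to $F_1$ and subtract it from $F_2$ such that
\[
F_1(0,0)=\mu(F_1)=\nu(F_1)=0.
\]
Then $F_2(0,0)=0$, $\mu(F_2)=\mu(F)\ge0$, and $\nu(F_2)=\nu(F)\ge0$. By Lemma~\ref{lem:corners}, both functions are admissible. By induction, they are realized by rational SP networks, and the series composition of these networks realizes $F$.

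\emph{Case 2: $\dim L(F^*)\ge4$.} Lemma~\ref{lem:split} gives $F^*=\Phi_1+\Phi_2$. With $F_i=\Phi_i^*$, we obtain $F=F_1\conv F_2$ \citep[Theorem~16.4]{Rockafellar}. The domain of $F_i$ is the convex hull of the gradients of $\Phi_i$, and it is not a point since $\Phi_i$ is not affine. As $\dom F_1+\dom F_2=T_n$, every outer edge normal of $\dom F_i$ is one of the three outer edge normals of $T_n$. Hence, $\dom F_i$ is a translate of a triangle $T_{n_i}$ with $n_i>0$. We translate $F_1$ and $F_2$ by opposite vectors such that $\dom F_i=T_{n_i}$. Then $F_1(0,0)+F_2(0,0)=F(0,0)=0$, and after adding opposite constants both values are zero.

We now apply the duality of faces. Since $\Phi_i$ has fewer cells than $F^*$, the function $F_i$ has fewer vertices than $F$. Every edge of $\Phi_i$ contains an edge of $F^*$, so every edge of $F_i$ is parallel to an edge of $F$, and $F_i$ is hexagonal. Every vertex of $\Phi_i$ is a vertex of $F^*$, so every gradient of a cell of $F_i$ is the gradient of a cell of $F$. Consequently, $F_i$ is admissible and has no more cells than $F$. By induction, $F_1$ and $F_2$ are realized by rational SP networks, and the parallel composition of these networks realizes $F$.

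Finally, let $\dom F=T_{n,k}$ with $k<n$. Choose a rational $M$ that exceeds all slopes of $F$ in the directions $(1,0)$ and $(0,1)$, and define on $T_n$
\[
\tilde F(x,y)=F(x,\min\{y,k\})+M(y-k)^+.
\]
This is the restriction of $F\conv(My+\delta_{\{0\}\times[0,n]})$ to $T_n$, so it is convex. Its new interior edges are vertical or lie on the line $y=k$, and its new gradients are of the form $(p,M)$ with $0\le p\le M$. Thus, $\tilde F$ is admissible and has a network. We put this network in series with two parallel arcs of cost zero, a fixed one of capacity $n$ and a free one of capacity $k$. This restricts the domain to $T_{n,k}$ and realizes $F$.
\end{proof}

For networks with integral data and for integral flows, the theorem reads as follows.

\begin{corollary}\label{cor:tables}
For an integer $n\ge1$ and $H:T_n\cap\Z^2\to\Q$, the following are equivalent.
\begin{itemize}
\item[(i)] There are an SP network $N$ and positive integers $r,\sigma$ with $W_N(rx,ry)=\sigma H(x,y)$ for all $(x,y)\in T_n\cap\Z^2$.
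\item[(ii)] $H$ is a hive with $H(0,0)=0$, $H(1,0)\ge0$, and $H(n-1,1)\ge H(n,0)$.
\end{itemize}
\end{corollary}
\begin{proof}
Assume (i). By Theorem~\ref{thm:necessary}, $W_N$ is a hive on $T_{rn}$. A rhombus of side length $r$ is tiled by $r^2$ unit rhombi of the same shape, and their inequalities add up to the inequality for its four corners. Hence, $H$ is a hive. The other conditions hold because $F_N$ is admissible.

Assume (ii). By Lemma~\ref{lem:corners}, the interpolation of $H$ is admissible, so Theorem~\ref{thm:realization} provides a rational SP network for it. We multiply its capacities and its costs by common denominators $r$ and $r'$, respectively. Then~\eqref{eq:scale} and Theorem~\ref{thm:necessary} give (i) with $\sigma=rr'$.
\end{proof}

\section{Marginal Costs and Horn's Inequalities}\label{sec:horn}
In this section, we consider the robust cost function on the three sides of a triangle. Let $n\ge1$ be an integer, and let $N$ be a network with $W_N(0,n)<\infty$. This means that the free arcs alone can carry $n$ units, so $W_N$ is finite on $T_n\cap\Z^2$. For $i=1,\dots,n$, we set
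\begin{equation}\label{eq:marginal}
\begin{aligned}
\alpha_i&=W_N(i,0)-W_N(i-1,0),\\
\beta_i&=W_N(n-i,i)-W_N(n-i+1,i-1),\\
\gamma_i&=W_N(0,i)-W_N(0,i-1).
\end{aligned}
\end{equation}
Here, $\alpha_i$ is the cost of the $i$-th unit if the demand is certain, and $\gamma_i$ is the cost of the $i$-th unit if the demand may drop to zero. The number $\beta_i$ is the surcharge for the $i$-th unit of flexibility below the peak demand $n$. We call $(\alpha,\beta,\gamma)$ the \emph{marginal triple} of $N$ of order $n$. Section~\ref{sec:hornsp} determines the marginal triples of SP networks, and Section~\ref{sec:hornacyclic} treats the other acyclic digraphs.

\subsection{Series-Parallel Digraphs}\label{sec:hornsp}
We list eigenvalues in nondecreasing order and with multiplicities. We use the following theorem of \citet{KT99,KT01}, stated with our sign convention.

\begin{hivetheorem}
Let $\alpha,\beta,\gamma\in\R^n$. There are Hermitian $n\times n$ matrices $A$ and $B$ such that $A$, $B$, and $A+B$ have the spectra $\alpha$, $\beta$, and $\gamma$ if and only if~\eqref{eq:marginal} holds with some hive in place of $W_N$.
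\end{hivetheorem}

Let $\mathcal C_n$ be the set of these triples for which $A$ and $B$ are positive semidefinite, i.e., for which $\alpha_1,\beta_1\ge0$. By the Hive Theorem, $\mathcal C_n$ is a rational polyhedral cone. It lies in the nonnegative orthant and is therefore generated by its extreme rays.

\begin{lemma}\label{lem:extreme}
Let $n\ge2$, and let the spectra of $A$, $B$, and $A+B$ generate an extreme ray of $\mathcal C_n$. Then $A$ and $B$ have a common invariant subspace other than $\{0\}$ and $\mathbb C^n$.
\end{lemma}
\begin{proof}
Suppose that there is none. For Hermitian $X$ and $Y$, consider the map
\[
(X,Y)\mapsto e^{\mathrm iX}Ae^{-\mathrm iX}+e^{\mathrm iY}Be^{-\mathrm iY}.
\]
Its differential at zero is $(X,Y)\mapsto\mathrm i[X,A]+\mathrm i[Y,B]$. A Hermitian matrix $Z$ is orthogonal to the image of the differential if and only if it commutes with $A$ and $B$. The eigenspaces of such a $Z$ are common invariant subspaces, so $Z$ is scalar. Hence, the image consists of all Hermitian matrices of trace zero. By the implicit function theorem, all Hermitian $A',B'$ close to $A,B$ with $\tr(A'+B')=\tr(A+B)$ have unitary conjugates whose sum is $A+B$.

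Neither $A$ nor $B$ is scalar, since otherwise an eigenvector of the other matrix would span a common invariant subspace. Their largest eigenvalues are thus positive. Let $P_A$ and $P_B$ be the orthogonal projections onto the corresponding eigenspaces, and set
\[
A'=A+\varepsilon\,\frac{P_A}{\tr P_A},\qquad B'=B-\varepsilon\,\frac{P_B}{\tr P_B}.
\]
For small $\varepsilon$ of either sign, these matrices are positive semidefinite, and their spectra depend affinely on $\varepsilon$. We obtain a segment in $\mathcal C_n$ whose midpoint is the given triple. Along this segment $\alpha$ changes while $\gamma\ne0$ is constant, so the segment does not lie on the ray. This is a contradiction.
\end{proof}

\begin{theorem}\label{thm:horn}
For $\alpha,\beta,\gamma\in\Q^n$, the following are equivalent.
\begin{itemize}
\item[(i)] A positive multiple of $(\alpha,\beta,\gamma)$ is the marginal triple of an SP network.
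\item[(ii)] A positive multiple of $(\alpha,\beta,\gamma)$ is the marginal triple of an SP network with $u\equiv1$.
\item[(iii)] There are positive semidefinite Hermitian $n\times n$ matrices $A$ and $B$ such that $A$, $B$, and $A+B$ have the spectra $\alpha$, $\beta$, and $\gamma$.
\end{itemize}
\end{theorem}
\begin{proof}
Clearly, (ii) implies (i). By Theorem~\ref{thm:necessary}, the function $W_N$ of an SP network is a hive on $T_n$ with $\alpha_1,\beta_1\ge0$. The Hive Theorem thus shows that (i) implies (iii).

For the remaining implication, consider rational SP networks with $u\equiv1$ and $\dom F_N=T_n$. Let $\mathcal R_n$ be the set of their triples, defined by~\eqref{eq:marginal} with $F_N$ in place of $W_N$. As the costs can be scaled to integers, it suffices to prove that $\mathcal R_n$ contains all rational points of $\mathcal C_n$.

Scaling the costs scales the triple, and a series composition adds two triples. Hence, $\mathcal R_n$ is closed under nonnegative rational combinations. Next, take the parallel composition of two networks with domains $T_k$ and $T_{n-k}$. A point on a side of $T_n$ can only be split into points on the corresponding sides of $T_k$ and $T_{n-k}$. The convolution of two convex functions of one variable merges their sorted sequences of slopes. Therefore, merging a triple of $\mathcal R_k$ with a triple of $\mathcal R_{n-k}$, separately in each of the three sequences, gives a triple of $\mathcal R_n$.

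We now use induction on $n$. For $n=1$, we have $\gamma_1=\alpha_1+\beta_1$ and take the block $N[1;\alpha_1,\gamma_1]$. For $n\ge2$, it suffices to consider a rational generator of an extreme ray of $\mathcal C_n$. By Lemma~\ref{lem:extreme}, its matrices $A$ and $B$ have a common invariant subspace of some dimension $k$ with $0<k<n$. The orthogonal complement is invariant as well. Hence, the triple arises by merging rational triples of $\mathcal C_k$ and $\mathcal C_{n-k}$. These belong to $\mathcal R_k$ and $\mathcal R_{n-k}$ by induction, which completes the proof.
\end{proof}

Every eigenvalue inequality for sums of Hermitian matrices is thus a statement on robust flows. For instance, Weyl's inequalities give the following.

\begin{corollary}
The marginal triple of an SP network satisfies $\alpha_i+\beta_j\le\gamma_{i+j-1}$ if $i+j\le n+1$, and $\alpha_i+\beta_j\ge\gamma_{i+j-n}$ if $i+j\ge n+1$.
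\end{corollary}

One might expect that each $\gamma_i$ is the sum of one entry of $\alpha$ and one surcharge, which would correspond to commuting matrices. The next example shows that this is not the case.

\begin{example}
The parallel composition of $N[1;0,0]$ and $N[1;1,2]$ has the marginal triple $((0,1),(0,1),(0,2))$. The parallel composition of $N[1;0,1]$ and $N[1;1,1]$ has the marginal triple $((0,1),(0,1),(1,1))$. In series, they yield $\alpha=\beta=(0,2)$ and $\gamma=(1,3)$. Suitable matrices $A$ and $B$ are twice the orthogonal projections onto two lines that meet at an angle of $60^\circ$.
\end{example}

\subsection{Acyclic Digraphs}\label{sec:hornacyclic}
We next show that these laws extend to no other digraph. Let $G$ be an acyclic digraph with at least one arc in which every vertex lies on an $s$-$t$-path. If $G$ is not an SP digraph, then it contains a subdivision of the Wheatstone digraph, whose arcs are $(s',v)$, $(s',w)$, $(v,w)$, $(v,t')$, and $(w,t')$ \citep{Duffin,VTL}.

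\begin{theorem}\label{thm:acyclic}
For such a digraph $G$, the following are equivalent.
\begin{itemize}
\item[(i)] $G$ is an SP digraph.
\item[(ii)] For every network $N$ on $G$ and every $n\ge1$ with $W_N(0,n)<\infty$, the function $W_N$ is a hive on $T_n$.
\item[(iii)] For every network $N$ on $G$ and every $n\ge1$ with $W_N(0,n)<\infty$, the marginal triple of order $n$ lies in $\mathcal C_n$.
\end{itemize}
\end{theorem}
\begin{proof}
By Theorems~\ref{thm:necessary} and~\ref{thm:horn}, (i) implies (ii) and (iii). Suppose that (i) fails. Take a subdivision of the Wheatstone digraph, an $s$-$s'$-path, and a $t'$-$t$-path. Since $G$ is acyclic, the two paths are disjoint and meet the subdivision only in $s'$ and $t'$. Their arcs get capacity two, the arcs of the subdivision get capacity one, and all other arcs get capacity zero. One arc on the subdivided arc $(v,w)$ is fixed, and all other arcs are free. One arc on each of the subdivided arcs $(s',w)$ and $(v,t')$ has cost one, and all other costs are zero.

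The path through $v$ and $w$ has cost zero, and the two free paths have cost one. Hence, $W_N(1,0)=0$ and $W_N(0,1)=1$. The only flow of value two consists of the two free paths, so $W_N(2,0)=W_N(1,1)=W_N(0,2)=2$. This violates~\eqref{eq:r3} at $(0,0)$, so (ii) fails. The marginal triple of order two is $((0,2),(0,0),(1,1))$. Since $\beta=0$ would force $B=0$ and $\gamma=\alpha$, (iii) fails as well.
\end{proof}

\section{Number of Linear Pieces}\label{sec:pieces}
Theorem~\ref{thm:realization} does not restrict the size of the network. In this section, we show that small SP networks already have complicated cost functions. For the construction, it is convenient to use more general building blocks than~\eqref{eq:block}.

An \emph{expression} is a rooted binary tree whose inner nodes are labeled with $+$ or $\conv$. Each leaf is a function $\ell+\delta_Q$, where $\ell$ is linear with integral coefficients and $Q$ is a lattice hexagon. We identify an expression with the function at its root. The following lemma is proved in Appendix~\ref{app}.

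\begin{lemma}\label{lem:simulation}
For every expression $E$ with $k$ leaves, there are an SP network $N$ with $\mathcal O(k)$ arcs, a point $z_0\in\Z^2_{\ge0}$, and an affine function $\ell_0$ such that
\[
W_N(z_0+z)=E(z)+\ell_0(z)\qquad\text{for all }z\in\Z^2\cap\dom E.
\]
\end{lemma}

It remains to find an expression in which a constant number of additional leaves doubles the number of pieces.

\begin{theorem}\label{thm:pieces}
For every $j\ge1$, there are an SP network $N$ with $\mathcal O(j)$ arcs and $x_0,y_0\in\Z_{\ge0}$ such that $W_N(x_0+i,y_0)-i^2$ is an affine function of $i\in\{0,\dots,2^j\}$. The maximum number of linear pieces of $x\mapsto F_N(x,y)$, over all integers $y\ge0$ and all SP networks with at most $m$ arcs, is $2^{\Theta(m)}$.
\end{theorem}
\begin{proof}
Let $\varphi:\R\to\R$ be the linear interpolation of the values $\varphi(i)=i^2$, $i\in\Z$, and let $S_L=[0,L]\times\{0\}$. We construct expressions $E_j$ with $6j+1$ leaves and domain $S_{2^j}$ such that $E_j(x,0)-\varphi(x)$ is constant on $[0,2^j]$. We start with $E_0=x+\delta_{S_1}$.

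Given $E_j$, let $L=2^j$ and define the lattice hexagons
\begin{gather*}
Q_1=\{(-a,a-b)\mid 0\le a,b\le L\},\qquad Q_2=[0,L]\times[-L,L],\qquad Q_3=[-L,0]\times\{0\},\\
Q_4=\{(\tau,-\tau)\mid -L\le\tau\le L\},\qquad Q_5=\{L\}\times[-L,L].
\end{gather*}
We set
\begin{align*}
D&=\big((E_j\conv\delta_{Q_1})+\delta_{Q_2}\big)\conv\delta_{Q_3},\\
E_{j+1}&=\big((D+\delta_{Q_4})\conv\delta_{Q_5}\big)+(2Lx+\delta_{S_{2L}}).
\end{align*}
Let $|\tau|\le L$. By definition, $D(\tau,-\tau)$ is the minimum of $E_j(\omega,0)$ over all $\omega,a,b,d\in[0,L]$ with
\[
\omega-a\ge0,\qquad \omega-a-d=\tau,\qquad a-b=-\tau.
\]
The first two conditions give $\omega-a\ge\tau^+$, and the third gives $a\ge\tau^-$. Hence, $\omega\ge|\tau|$, and equality is attained for $a=d=\tau^-$ and $b=\tau^+$. Since $\varphi$ is even and increasing on $[0,L]$, we obtain $D(\tau,-\tau)=\varphi(\tau)$ up to a constant.

The only way to write $(L+\tau,0)$ as a sum of points of $Q_4$ and $Q_5$ is $(\tau,-\tau)+(L,\tau)$. Up to a constant, we therefore have
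\[
E_{j+1}(L+\tau,0)=\varphi(\tau)+2L(L+\tau)=\varphi(L+\tau)+L^2.
\]
This completes the construction. Lemma~\ref{lem:simulation} now yields the first statement and, with it, the lower bound.

For the upper bound, note that~\eqref{eq:lp} is a linear program with $\mathcal O(m)$ variables and constraints in which $(x,y)$ appears only on the right-hand side. On its domain, $F_N$ is thus a maximum of affine functions, one for each dual feasible basis. There are $2^{\mathcal O(m)}$ bases.
\end{proof}

Suppose that the excess demand is routed by any rule that ignores the base demand, and that the base demand is then routed optimally in the remaining capacity. For fixed $y$, the resulting cost has at most $m$ linear pieces by the result of \citet{Bein}. Theorem~\ref{thm:pieces} shows that the optimal cost can have exponentially more.

\section{Conclusion}\label{sec:conclusion}
We determined, up to scaling, which functions of the demand range are optimal values of the \Prob{} problem on SP digraphs. They are the monotone hives, and their marginal costs along the boundary are the spectra of two positive semidefinite matrices and their sum. Both laws single out the SP digraphs among the acyclic digraphs. We also showed that these functions can have exponentially many linear pieces.

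Three questions remain open. First, we do not know whether the factor $r$ in Corollary~\ref{cor:tables} can always be one. Theorem~\ref{thm:horn} shows this only for the boundary values. Second, we do not know whether every integral triple in $\mathcal C_n$ can be realized without scaling the costs. Third, our proofs give no polynomial bound on the number of arcs needed to realize a hive or a triple.

\appendix
\section{Appendix}\label{app}
\begin{proof}[Proof of Lemma~\ref{lem:simulation}]
The value $E(z)$ is a minimum over \emph{labelings} of the tree with points of the plane. The root is labeled $z$. Both children of a sum carry the label of their parent, and the labels of the children of a convolution add up to the label of their parent. The cost of a labeling is the sum of the leaf functions at their labels. We transform $E$ in three steps.

\emph{Step 1: Replacing the hexagons by penalties.}
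Let $\Delta_r=T_{3r}-(r,r)$, and choose a positive integer $R$ such that $\Delta_R$ contains the hexagons of all leaves. We assign a size to each node. The root has size $2^kR$, the children of a sum inherit its size, and the children of a convolution get half its size. All sizes are integers of at least $R$.

For the hexagon $Q$ of a leaf, take the tight lower and upper bounds on $x$, $y$, and $x+y$. Let $\psi_Q(z)$ be the sum of the amounts by which $z$ violates these six bounds. We replace each leaf $\ell+\delta_Q$ of size $r$ by the lattice hexagonal function $\ell+M\psi_Q+\delta_{\Delta_r}$, where $M$ is an integer with
\[
M>\sum_{\text{leaves}}\Big(\max_{\Delta_r}\ell-\min_{\Delta_r}\ell\Big).
\]
Since $\Delta_{r/2}+\Delta_{r/2}=\Delta_r$, every node of size $r$ now has domain $\Delta_r$. Let $E'$ be the new function at the root.

Let $z\in\Z^2\cap\dom E$. Every labeling of finite cost for $E$ has the same cost for $E'$, so $E'(z)\le E(z)$. By Lemma~\ref{lem:closure}, $E'(z)$ is attained by an integral labeling. If this labeling paid a penalty, it would pay at least $M$, and its cost would exceed $\sum_{\text{leaves}}\max_{\Delta_r}\ell\ge E(z)$. Hence, it pays none, and $E'(z)=E(z)$.

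\emph{Step 2: Passing to linear functions on triangles.}
We translate the function at each node of size $r$ by the vector $(r,r)$. This is compatible with both operations. Let $z_0$ be the translation vector of the root. A leaf of size $r$ now has domain $T_n$ with $n=3r$. By the identity $(\tau-\xi)^+=(\xi-\tau)^+-\xi+\tau$, it is the sum of a constant, an integral linear function, and six terms $M(\xi-\tau)^+$. Here, $\xi\in\{x,y,x+y\}$ and $\tau\in\{0,\dots,n\}$. Each such term satisfies
\[
M(\xi-\tau)^++\delta_{T_n}=\delta_{T_\tau}\conv(M\xi+\delta_{T_{n-\tau}}).
\]
Indeed, every split $z=z_1+z_2$ with $z_1\in T_\tau$ and $z_2\in T_{n-\tau}$ has $\xi(z_2)\ge(\xi(z)-\tau)^+$. Equality is attained by placing as much as possible of the coordinates counted by $\xi$ in $z_1$, and then distributing the rest within the remaining room of the two triangles.

After dropping the constants, we obtain an expression $E''$ with $\mathcal O(k)$ leaves, each an integral linear function on some triangle $T_n$. Up to a constant, $E''(z_0+z)=E(z)$ holds for all $z\in\Z^2\cap\dom E$.

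\emph{Step 3: Making the costs nonnegative.}
We claim that every subexpression $\Phi$ of $E''$ has an integer $P\ge0$ with the following property. For all integers $p,q$ with $p\ge P$ and $q-p\ge P$, the function $\Phi+px+qy$ equals $F_N$ for an SP network $N$ with three arcs per leaf of $\Phi$.

For a leaf $ax+by+\delta_{T_n}$, we take $P=|a|+|b|$ and the block $N[n;a+p,b+q]$. Now let $P_1$ and $P_2$ be suitable for $\Phi_1$ and $\Phi_2$. For the convolution, we take $P=\max\{P_1,P_2\}$ and a parallel composition, since
\[
(\Phi_1+\ell)\conv(\Phi_2+\ell)=(\Phi_1\conv\Phi_2)+\ell
\]
holds for every linear $\ell$. For the sum, we take $P=P_1+P_2$ and a series composition, where $P_1x+2P_1y$ is added to $\Phi_1$ and the rest of $px+qy$ is added to $\Phi_2$. This proves the claim.

Applying the claim to $E''$ gives an SP network $N$ with $\mathcal O(k)$ arcs such that $F_N$ and $E''$ differ by a linear function. As $W_N$ and $F_N$ agree at integral points by Theorem~\ref{thm:necessary}, the lemma follows.
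\end{proof}

\end{document}
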